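# Total inertia and the speed of a two-step inertial algorithm: a lower bound on Hadamard manifolds, with the sharp exponent in the flat case

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Abass, Adamu and Aphane study a two-step inertial subgradient extragradient method with summable inertial parameters. We ask how fast the method can become when these parameters are nonnegative, fixed in advance, and have sum at most $B\le N$ over $N$ iterations. Let $p=\log_2(1+\sqrt2)$ and $q>p$. On every Hadamard manifold of dimension greater than $N$, some convex minimization problem forces a normalized last-iterate error of at least
$$\frac{c}{N(1+B/\log N)^{q-1}+B^2},$$
where $c>0$ depends only on $q$ and the relative growth of the step sizes. For convex minimization on flat manifolds with a constant step size, explicit parameters attain this order with $q=p$. For $B=N^\alpha$, the optimal dimension-free exponent in that setting is therefore $\max\{1+(p-1)\alpha,\,2\alpha\}$, with a transition at $\alpha=1/(3-p)\approx0.5786$.

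## 1. INTRODUCTION

Proximal methods extend naturally to Hadamard manifolds, where the squared distance is strongly convex [7]. Let $K$ be a nonempty closed convex subset of such a manifold $\mathbb P$, and let $h$ be a bifunction vanishing on the diagonal. The equilibrium problem asks for $x\in K$ with
$$h(x,y)\ge0\qquad\text{for all }y\in K.\tag{1.1}$$
Its solution set is denoted by $\Omega$. Minimization of $f$ is the case $h(x,y)=f(y)-f(x)$.

Abass, Adamu and Aphane [1] approach (1.1) by combining the subgradient extragradient method [6] with two inertial extrapolations in the spirit of Polyak [15]. The extrapolations, with parameters $\theta_k$ and $\beta_k$, are meant to accelerate the method, while the convergence theorem assumes $\sum(\theta_k+\beta_k)<\infty$. We study what can be gained by relaxing this assumption to
$$\sum_{k=1}^N(\theta_k+\beta_k)\le B.\tag{1.2}$$

For Euclidean convex minimization, the two ends of this scale are classical. Without inertia the error has order $N^{-1}$. With $B=N$, Nesterov-type parameters give order $N^{-2}$ [5, 9].

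Long steps give a second form of acceleration. Altschuler and Parrilo [2] obtained the *silver rate* $N^{-p}$ for gradient descent, where $p=\log_2(1+\sqrt2)\approx1.2716$. Composition rules appear in [8, 18], and a relaxed proximal version in [16]. Following Ma and Chen [12] and Jung, Cho and Yun [11], Ye and Liu [17] proved that the exponent $p$ is optimal for predetermined nonnegative steps. Jeong and Hong [10] removed the remaining subpolynomial factor. For the heavy-ball method, Ma and Zhang [13] proved a lower bound of order $N^{-(1+\sqrt5)/2}/\log N$. These lower bounds do not apply to the method of [1], which can attain $N^{-2}$.

Our results concern parameters chosen in advance and the error of the last iterate.

(i) On every Hadamard manifold of dimension greater than $N$, we prove a lower bound for all nonnegative parameters satisfying (1.2), for every $B\in[0,N]$. No further restriction is placed on individual parameters.

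(ii) For convex minimization on flat manifolds with a constant step size, we construct parameters in $[0,1)$ that match the bound up to an arbitrarily small power of $1+B/\log N$.

(iii) In this flat setting there are two regimes. Below $B=N^{1/(3-p)}$, short bursts of inertia attain the optimal exponent. Above it, the optimal exponent is attained by using Nesterov-type parameters for $\lfloor B\rfloor$ steps.

The plan of the lower bound comes from [11, 12, 17]: select long steps and make each one overshoot in a new direction. The idea of bending the trajectory is from [17]. With inertia, however, each gradient affects all later steps, and there need be no isolated long steps to select. The main new ingredients are a decomposition of an arbitrary inertial schedule into blocks and a transfer estimate between blocks (Lemmas 3.5–3.8). Its additive loss is only quadratic in the block width, which produces the sharp term $B^2$.

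## 2. PRELIMINARIES

Throughout, $\mathbb P$ is a finite-dimensional Hadamard manifold. Its distance $d$ is jointly convex. If $\mathbb P$ is flat, it is isometric to a Euclidean space. For convex $f$ we write $\operatorname{prox}_f(v)=\operatorname{argmin}_y\{f(y)+\frac12d^2(v,y)\}$. Intervals of indices consist of integers.

Fix $\gamma_k\ge0$ and $r_k\in[r,1]$, where $r>0$. The *trajectory* of a convex function $F$ on a Euclidean space is given by $x_{-1}=x_0$ and
$$x_k-x_{k-1}=\gamma_k(x_{k-1}-x_{k-2})-r_kg_k,\qquad g_k\in\partial F(x_k).\tag{2.1}$$
This is a proximal step, so it determines $x_k$ uniquely. The definition of a subgradient gives the following principle.

**(P)** If $\tilde F\ge F$ is convex and $\tilde F(x_k)=F(x_k)$, then step $k$ for $F$ is also a step for $\tilde F$.

For $0\le j\le k$, put $\pi(j,k)=\gamma_{j+1}\cdots\gamma_k$ and
$$a(j,k)=\sum_{j<i\le k}r_i\pi(i,k),\qquad a_k=a(0,k),\qquad \Lambda(j,k)=\prod_{j<i\le k}\Big(1-\frac{r_i}{a_i}\Big),$$
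$$s(j,k)=\sum_{j<i\le k}a(j,i),\qquad b(j,k)=a_j\sum_{j<i\le k}\pi(j,i),\qquad H(j,k)=\sum_{j<i\le k}a_i .$$
From $a_k=\gamma_ka_{k-1}+r_k$ we get
$$a_j\pi(j,k)=\Lambda(j,k)a_k,\qquad a(j,k)=(1-\Lambda(j,k))a_k,\qquad H=b+s.$$
We call $H(j,k)$ the *mass* of $(j,k]$. It is the distance covered during that interval under a constant unit gradient, and $b(j,k)$ is the part due to earlier gradients.

Unrolling (2.1) gives
$$x_k-x_{k-1}=\pi(j,k)(x_j-x_{j-1})-\sum_{j<i\le k}r_i\pi(i,k)g_i.\tag{2.2}$$
Hence, if $\langle x_j-x_{j-1},e\rangle=Va_j$ and $\langle g_i,e\rangle\le\eta$ on $(j,k]$, then
$$\langle x_k-x_j,e\rangle\ge Vb(j,k)-\eta s(j,k).\tag{2.3}$$
For $j<k$ we also have:
$$b(j,k)/s(j,k)\ \text{ is nonincreasing in }k;\tag{2.4}$$
$$s(j,k)\le s(j,i)+H(i,k)\quad\text{for }j\le i\le k;\tag{2.5}$$
$$\Lambda(j,k-1)\ge1-\eta\ \Longrightarrow\ s(j,k)\le\eta H(j,k)+1.\tag{2.6}$$
Indeed, the increments of $b$ and $s$ have ratio $\Lambda/(1-\Lambda)$, which gives (2.4). Inequality (2.5) follows from $a(j,\cdot)\le a_\cdot$. For (2.6), use $1-\Lambda(j,k)\le\eta+r_k/a_k$.

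**Lemma 2.1** ([5, Theorem 4.4], with zero smooth part). *For $r_k=1$ there is a fixed sequence $\gamma_k\in[0,1)$ such that $F(x_k)-F(z)\le2\|x_0-z\|^2/(k+1)^2$ for all $k\ge1$, every convex $F$ and every minimizer $z$.*

The next inequality is used in [17, Appendix B]. We include its proof.

**Lemma 2.2.** *For $t\in[0,1]$, we have $t^p+(1-t)^p+t^p(1-t)^p\le1$.*

*Proof.* On $(0,\frac12)$, the derivative of $(1+t^p)(1+(1-t)^p)$ has the sign of $1-2t+(1-t)^{1-p}-t^{1-p}$. This expression is concave and vanishes at $\frac12$, so once positive it stays positive on the interval. The product is therefore largest at $0$ or $\frac12$. Both values are $2$. ∎

Consider positive numbers $w_0,b_1,w_1,\dots,b_n,w_n$, in this order, and a set $S=\{i_1<\dots<i_u\}\subset\{1,\dots,n\}$. Deleting the $b_i$ with $i\in S$ leaves $u+1$ runs, with sums $y_0,\dots,y_u$. Given $\kappa>1$, define
$$\mathcal C_\eta(S)=y_0\prod_{l=1}^u\kappa\Big(\eta+\frac{y_l}{b_{i_l}}\Big).$$

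**Lemma 2.3.** *For each $q\in(p,2)$ there are $\kappa>1$ and $\eta>0$ such that every such list satisfies*
$$\min_S\mathcal C_\eta(S)\le4\Big(\sum w_i^{1/q}\Big)^q.$$

*Proof.* Put $p'=(p+q)/2$ and $\kappa=4^{p'-p}<2$.

*Step 1.* We use the extremal argument of [11, 17] to show, by induction on $n$, that
$$\Phi:=\min_S\mathcal C_0(S)\le\Big(\sum w_i^{1/p'}\Big)^{p'}.\tag{2.7}$$
The case $n=0$ is clear. For $n\ge1$, regard $\Phi$ as a continuous function of $b\in[0,\infty)^n$. It tends to zero at infinity, as $S=\{i:b_i\ge1\}$ shows. We may therefore assume that $b$ maximizes $\Phi$. If some $b_i=0$, merge its neighbours and use induction. So let all $b_i>0$.

Inserting $i$ into $S$ multiplies the cost by
$$\frac{\kappa xy}{b_i(x+b_i+y)},$$
where $x,y$ are the sums of the two new runs. This factor increases strictly in $x$ and $y$. Hence
$$\mathcal C_0(S\cup S')\,\mathcal C_0(S\cap S')\le\mathcal C_0(S)\,\mathcal C_0(S'),$$
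with strict inequality for disjoint nonempty sets. Thus minimizing sets are closed under intersection, and any two nonempty ones meet.

The empty set is minimizing. Otherwise some $i$ belongs to every minimizing set, and slightly lowering $b_i$ raises $\Phi$. Some nonempty set is also minimizing, since otherwise slightly raising $b_1$ raises $\Phi$. Let $S_0$ be the smallest nonempty minimizing set.

Suppose $S_0$ contains $i\ne i'$ with $b_i\ge b_{i'}$. Replace these numbers by $tb_i$ and $b_{i'}/t$, with $t>1$ close to $1$. This preserves the costs of supersets of $S_0$ and raises that of $\emptyset$. We obtain a maximizer of $\Phi$ at which $\emptyset$ is not minimizing, a contradiction.

So $S_0=\{i\}$ and $\Phi=x+b_i+y=\kappa xy/b_i$. This gives
$$\frac x\Phi+\frac y\Phi+\kappa\frac{xy}{\Phi^2}=1.$$
Since $\{i\}$ is minimizing, $x$ and $y$ are the minimal costs of the two sublists. If (2.7) failed, induction would give $x/\Phi<t^{p'}$ and $y/\Phi<(1-t)^{p'}$ for some $t\in(0,1)$. As $\kappa(t(1-t))^{p'-p}\le1$, this contradicts Lemma 2.2.

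*Step 2.* Normalize $\sum w_i^{1/q}=1$, and let $b_{(1)}\ge b_{(2)}\ge\cdots$ be the decreasing rearrangement of the $b_i$. Let $u$ be the largest index with $b_{(u)}\ge(2/(u+1))^q$, or $0$ if there is none. Put $\bar b=(2/(u+1))^q$ and select the $u$ largest $b_i$.

In each of the remaining $u+1$ sublists, add $\eta\bar b$ to the first $w$, and add $\eta b_i$ to the $w$ following each $b_i$. Let $W_l$ be the minimal $\mathcal C_0$-cost of the $l$th modified sublist. Combining the selections gives a set $S$ with
$$\mathcal C_\eta(S)\le(\kappa/\bar b)^u\prod_{l=0}^uW_l.$$
Write $\sum^{(l)}$ for a sum over the $l$th original sublist. By (2.7) and subadditivity,
$$W_l^{1/q}\le\sum\nolimits^{(l)}w_i^{1/q}+\eta^{1/q}U_l^{p'/q},\qquad U_l=\bar b^{1/p'}+\sum\nolimits^{(l)}b_i^{1/p'}.$$
Since $b_{(i)}<(2/(i+1))^q$ for $i>u$, the mean of the $U_l$ is at most $\bar b^{1/p'}q/(q-p')$. By concavity, the mean of the $W_l^{1/q}$ is at most
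$$\bar b^{1/q}\Big[\tfrac12+\eta^{1/q}\Big(\frac q{q-p'}\Big)^{p'/q}\Big].$$
For small $\eta=\eta(q)$ this is at most $(\bar b/\kappa)^{1/q}$. The arithmetic–geometric mean inequality now gives $\mathcal C_\eta(S)\le\bar b/\kappa\le4$. ∎

## 3. MAIN RESULT

We work with the following subclass of the problems in [1].

**Assumption 3.1.** $K=\mathbb P$ and $h(x,y)=f(y)-f(x)$, where $f$ is convex and differentiable and $\Omega=\operatorname{argmin}f\ne\emptyset$.

Such an $h$ is monotone, continuous, convex in its second argument, and of Lipschitz type with arbitrary positive constants. It therefore meets all the assumptions of [1].

**Algorithm 3.2** ([1, Algorithm 3.8], with zero inertial parameters allowed).

**Initialization.** Fix $\rho_1>0$, $\delta\in(0,1)$, $\lambda\in(0,1]$ and $\theta_k,\beta_k,\tau_k\ge0$, with $\tau=\sum\tau_k<\infty$. Take $t_0=t_1\in\mathbb P$.

**Step 1.** Compute
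$$u_k=\exp_{t_k}(-\theta_k\exp_{t_k}^{-1}t_{k-1}),\qquad v_k=\exp_{u_k}(-\beta_k\exp_{u_k}^{-1}t_{k-1}),$$
and $w_k=\operatorname{prox}_{\rho_kh(v_k,\cdot)}(v_k)$. Stop if $w_k=v_k$.

**Step 2.** Take $z_k\in\partial_2h(v_k,w_k)$, and let $t_{k+1}$ minimize $\lambda\rho_kh(w_k,\cdot)+\frac12d^2(v_k,\cdot)$ over
$$T_k=\{y:\langle\exp_{w_k}^{-1}v_k-\rho_kz_k,\exp_{w_k}^{-1}y\rangle\le0\}.$$
Put $D_k=h(v_k,t_{k+1})-h(v_k,w_k)-h(w_k,t_{k+1})$. Set $\rho_{k+1}=\rho_k+\tau_k$ if $D_k\le0$, and otherwise
$$\rho_{k+1}=\min\Big\{\rho_k+\tau_k,\ \frac{\delta[d^2(w_k,v_k)+d^2(t_{k+1},w_k)]}{2D_k}\Big\}.$$

For fixed parameters, define the worst-case error
$$\mathcal E_N=\sup_{f,\ t_1\notin\Omega}\frac{\lambda(\rho_1+\tau)\,(f(t_{N+1})-\min f)}{d^2(t_1,\Omega)},$$
where $f$ satisfies Assumption 3.1. A run that stops counts as having error zero.

We first reduce the problem to (2.1), with
$$\gamma_k=(1+\theta_k)(1+\beta_k)-1,\qquad r_k=\frac{\rho_1+\sum_{i<k}\tau_i}{\rho_1+\tau},\qquad r=\frac{\rho_1}{\rho_1+\tau}.\tag{3.1}$$
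An *instance* is a pair $(F,x_0)$ in any Euclidean space, where $F\ge0$ is a maximum of finitely many affine functions, $F(0)=0$ and $\|x_0\|\le1$. Let $E$ be the supremum of $F(x_N)$ over all instances.

**Lemma 3.3.** *Under Assumption 3.1, with $\hat f=\lambda(\rho_1+\tau)f$, Algorithm 3.2 reads*
$$t_{k+1}=\operatorname{prox}_{r_k\hat f}\big(\exp_{t_k}(-\gamma_k\exp_{t_k}^{-1}t_{k-1})\big).$$
*If $\dim\mathbb P>N$, then $\mathcal E_N\ge E$.*

*Proof.* The points $t_{k-1},t_k,u_k,v_k$ lie on one geodesic, at parameters $0,1,1+\theta_k,1+\gamma_k$. Optimality of $w_k$ gives $T_k=\mathbb P$, and $D_k=0$. This proves the first claim.

Given an instance, add a coordinate $y$ starting at a small $y_0>0$, and add the term $\eta y_+$ with $0<\eta H(0,N)<y_0$. Now $g_k\ne0$ for $k\le N$. Restricting $F$ to the span of $x_0,\dots,x_N$ preserves the trajectory. So we may take $F=\max_i(\langle\zeta_i,\cdot\rangle+c_i)$ on a tangent space $T_o\mathbb P$, with the zero function among the pieces.

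Put $o_i=\exp_o(-\zeta_i/\|\zeta_i\|)$, with $o_i$ arbitrary if $\zeta_i=0$. For $\sigma>0$ set
$$\varphi_\sigma(y)=\max_i\{\sigma\|\zeta_i\|(d(y,o_i)-1)+\sigma^2c_i\},\qquad \hat f_\sigma(y)=\min_z\Big\{\varphi_\sigma(z)+\frac{d^2(y,z)}{2\sigma}\Big\}.$$
The Moreau envelope of a convex function on a Hadamard manifold is convex and differentiable [4]. Moreover, $\hat f_\sigma\ge0=\hat f_\sigma(o)$, it is $O(\sigma)$-Lipschitz, and it differs from $\varphi_\sigma$ by $O(\sigma^3)$.

Use the chart $x\mapsto\exp_o(\sigma x)$ and let $\sigma\to0$. On compact sets, the metric divided by $\sigma^2$ converges smoothly to the Euclidean metric, and $\sigma^{-2}\hat f_\sigma\to F$ uniformly. The rescaled proximal steps have bounded length, and each limiting subproblem has a unique solution. By induction, the rescaled iterates converge to $x_1,\dots,x_N$. Since $g_k\ne0$, the algorithm does not stop for small $\sigma$. Finally let $y_0\to0$. ∎

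An *exit* of an instance is a unit vector $e\perp x_0$ along which $F$ is everywhere nonincreasing. By (2.2), $\langle x_k,e\rangle$ is then nondecreasing from $0$. For $j\ge1$, define
$$V_j=\sup\frac{\langle x_j-x_{j-1},e\rangle}{a_j}$$
over all instances and exits. This is finite, because the proximal maps are nonexpansive and fix $0$.

To prove a bound in terms of $V_j$, we take an instance and exit with $\langle x_j-x_{j-1},e\rangle=Va_j>0$, put $\vartheta=\langle x_j,e\rangle$, and let $V\to V_j$ at the end. When the space is enlarged, $F$ is taken constant in the new directions.

**Lemma 3.4.** *For $1\le j\le k\le N$,*
$$V_j\ge\frac1{2H(0,j)},\qquad V_k\ge\Lambda(j,k)V_j,\qquad E\ge\frac1{4H(0,N)}.$$
*If $j<N$, then $E\ge(b(j,N)V_j)^2/(4s(j,N))$.*

*Proof.* For the first bound, take $F(y,z)=(y-z)_+/(2H(0,j))$, $x_0=(1,0)$ and $e=(0,1)$. The second follows from (2.2). For the third, take $F(y)=y_+/(2H(0,N))$ and $x_0=1$.

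For the last, add $\eta(\langle x,e\rangle-\vartheta)_+$ to $F$, with $\eta=Vb(j,N)/(2s(j,N))$. By (P), the trajectory is unchanged up to time $j$. Now apply (2.3). ∎

The next construction reveals one affine piece per step, as in classical oracle lower bounds [14]. It crosses an interval at a cost equal to the square of its length, whatever its mass.

**Lemma 3.5.** *For $1\le j<i\le k\le N$,*
$$V_k\ge\frac{(1-\Lambda(j,k))\,b(j,i)}{8\,(s(j,i)+(k-i)^2)}\,V_j.$$

*Proof.* Put $n=k-i$, $S=s(j,i)+n^2$, $D=Vb(j,i)$ and $c=D/(16S)$. We may assume $D>0$. Define $c_{n+1}=0$ and
$$c_0=2c,\quad \sigma_0^2=\frac{cD}{4s(j,i)},\qquad c_l=\frac{c(n+1-l)}n,\quad\sigma_l^2=\frac{cD}{4n}\quad(1\le l\le n).$$
Then $\sum(c_l/\sigma_l)^2\le1$. In a larger space we can therefore choose orthonormal vectors $e_0,\dots,e_n,e_0',\dots,e_n'$ such that $e_l$ projects onto the old space as $(c_l/\sigma_l)e$, and $e_l'$ projects to zero. Set
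$$P_l(x)=\sigma_l\langle x-\vartheta e,\,e_l-e_l'\rangle,\qquad\tilde F=F+\max\{0,P_0,\dots,P_n\}.$$
Every $P_l$ is nonpositive at $0,x_0,\dots,x_j$. So $\tilde F$ defines an instance with the same trajectory up to time $j$.

Later subgradients are a subgradient of $F$ plus a combination of the $\nabla P_l$. The weights are nonnegative, are carried by maximal pieces, and have sum at most $1$. The sum equals $1$ whenever some piece is positive. The $\nabla P_l$ are orthogonal, so (2.2) gives
$$P_l(x_u)=c_lX_u-2\sigma_l^2Y_{l,u}\qquad(u>j).$$
Here $X_u$ collects the inherited velocity and the subgradients of $F$, and $X_u\ge Vb(j,u)>0$ because $e$ is an exit. Also $0\le Y_{l,u}\le s(j,u)$, and $Y_{l,u}\le1$ if $P_l$ has carried no weight before time $u$.

For $j<u\le i$, (2.4) gives $2\sigma_0^2s(j,u)\le cX_u/2$. Thus $P_0(x_u)>cX_u$, and only $P_0$ carries weight. At $u=i+l$ with $1\le l\le n$, induction and $X_u\ge D$ give
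$$P_l(x_u)\ge c_lX_u-\frac{cD}{2n}>c_{l+1}X_u\ge0.$$
Hence no later piece carries weight at that time, and the weights sum to $1$ throughout $(j,k]$.

With $\eta=D/(8S)$, the vector $e'=\eta\sum_le_l'/\sigma_l$ has norm one and satisfies $\langle\nabla P_l,e'\rangle=-\eta$ for every $l$. It is an exit, and $\langle x_k-x_{k-1},e'\rangle=\eta\,a(j,k)$. ∎

Losing a factor $8$ at every transfer would change the final exponent. The next lemma removes that loss by turning the gradient gradually.

**Lemma 3.6.** *For each $\varepsilon\in(0,1)$ there are an integer $M$ and $\mu>0$ with the following property. If $1\le j=k_0<k_1<\dots<k_M<k\le N$ and*
$$H(k_l,k)\le\mu\,s(k_{l-1},k_l)\qquad(1\le l\le M),\tag{3.2}$$
*then*
$$V_k\ge(1-\varepsilon)(1-\Lambda(k_M,k))\,\frac{b(j,k)}{s(j,k)}\,V_j.$$

*Proof.* Add two orthonormal directions $e',e''$. For $M\ge3$ and $\iota\in(0,1)$, put $\phi=\pi/(2M)$, $\varrho=\cos2\phi$, $c_l=\varrho^l\cos l\phi$, and
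$$\zeta_l=c_le-\varrho^l\sin(l\phi)\,e'+\iota(1-2c_l)e''\qquad(0\le l\le M).$$
Let $\Delta_l=\zeta_l-\zeta_{l-1}$. At $\iota=0$ and for $0\le n\le l$,
$$-\langle\Delta_l,\zeta_n\rangle=\varrho^{l+n-1}\big[\cos((l-1-n)\phi)-\varrho\cos((l-n)\phi)\big]>0.$$
Choose $M$ large and then $\iota$ small, so that $\varrho^M/(1+2\iota^2)\ge1-\varepsilon$ and $\langle\Delta_l,\zeta_n\rangle\le-\nu$ for some $\nu>0$ and all $n\le l$. For all indices, $|\langle\Delta_l,\zeta_n\rangle|\le4$. Set
$$\mu=\min\{\nu/4,\iota^2/2\},\qquad\eta=\frac{Vb(j,k_1)}{(1+2\iota^2)s(j,k_1)},\qquad k_{M+1}=k.$$

Define $\xi_u$ by the recursion (2.1), starting from $\xi_j=0$ with last displacement $Va_je$, and using $g_u=\eta\zeta_l$ on $(k_l,k_{l+1}]$. Put $Q_l(\xi)=\langle\Delta_l,\xi-\xi_{k_l}\rangle$. We claim that
$$Q_l(\xi_u)\le0\quad(j\le u\le k_l),\qquad Q_l(\xi_u)\ge0\quad(k_l\le u\le k).\tag{3.3}$$
For $j\le u\le k_1$, (2.4) gives
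$$\langle\Delta_l,\xi_u\rangle=(c_l-c_{l-1})\big[Vb(j,u)-(1+2\iota^2)\eta s(j,u)\big]\le0,$$
with equality at $k_1$. In particular, the increment at $k_1$ is nonnegative. By (2.2), the increments remain nonnegative up to $k_{l+1}$, and $Q_l(\xi_{k_{l+1}})\ge\eta\nu s(k_l,k_{l+1})$. Afterwards $Q_l$ falls by at most $4\eta s(k_{l+1},k)$. Now (3.2) proves (3.3).

Let $P_l=\langle\zeta_0,\cdot\rangle+Q_1+\dots+Q_l$ and $G=\eta\max\{0,P_0,\dots,P_M\}$. By (2.3), both $P_0(\xi_u)$ and $\langle\xi_u,e\rangle$ are at least
$$Vb(j,u)-(1+\iota^2)\eta s(j,u).$$
This is nonnegative for $u\le k_1$ by (2.4). It is nonnegative for $k_1<u\le k$ because $s(j,u)\le(1+\mu)s(j,k_1)$. Together with (3.3), this shows that $\eta\zeta_l\in\partial G(\xi_u)$ on $(k_l,k_{l+1}]$. Also $G(te)=0$ for $t\le0$, since $P_l(0)\le0$ and $c_l\ge0$.

For $x'\perp e$ in the old space and $\xi\in\operatorname{span}(e,e',e'')$, define
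$$\tilde F(x'+\vartheta e+\xi)=\max\{F(x'+\vartheta e+\xi),\,F(x'+\vartheta e)\}+G(\xi).$$
This defines an instance. By (P), its trajectory agrees with that of $F$ up to time $j$. From then until time $k$ it agrees with the trajectory of the separable minorant $F(x'+\vartheta e)+G(\xi)$, because $\langle\xi_u,e\rangle\ge0$. The vector $e'$ is an exit, and
$$\langle\xi_k-\xi_{k-1},e'\rangle\ge\eta\varrho^Ma(k_M,k).$$
The conclusion follows from (2.4). ∎

From now on, fix $0<\varepsilon\le\min\{1/10,r/2\}$ and put
$$\Theta=16/\varepsilon,\qquad\varepsilon_1=\varepsilon/(64\Theta),\qquad C_1=2/\varepsilon_1^2.$$

**Lemma 3.7.** *Let $1\le j<i\le k\le N$. If $\Lambda(j,i-1)\ge\frac12$, $\Lambda(i-1,k)\le1-\varepsilon$ and $H(j,i)>C_1(k-j)^2$, then $V_k\ge\Theta V_j$.*

*Proof.* Split $(j,i]$ from the left, ending each piece $(u,u']$ as soon as $\Lambda(u,u')\le1-\varepsilon_1$ or $u'=i$. The number $n$ of pieces satisfies $(1-\varepsilon_1)^{n-1}\ge\frac12$, so $n\le1/\varepsilon_1$. Some piece therefore has mass $H'$ with $\varepsilon_1H'\ge2(k-j)^2$.

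By (2.6), this piece satisfies $s(u,u')+(k-u')^2\le2\varepsilon_1H'$, and hence $b(u,u')\ge H'/2$. Lemmas 3.5 and 3.4 give
$$V_k\ge\frac{\varepsilon}{32\varepsilon_1}V_u\ge\Theta V_j.\qquad∎$$

We now divide $(0,N]$ into blocks. Let $j^+$ be the first $k\in(j,N]$ with $\Lambda(j,k)\le1-\varepsilon$, or $N$ if there is none. Put $j^*=(j^+-1)^+$. The *block* starting at $j$ is

- the *light* block $(j,j^+]$ if $H(j,j^+)\le C_1(j^*-j)^2$;
- the *heavy* block $(j,j^*]$ otherwise.

Its *width* is $j^*-j$ in either case. The first block is $(0,1]$, and each block starts where the previous one ends. Every block $(j,k]$ has the following properties.

**(B1)** $\Lambda(j,k-1)\ge(1-\varepsilon)^2$. If $k<N$, then $\Lambda(j,k)\le1-\varepsilon$.

**(B2)** If it is heavy and $k<N$, then $V_k\ge\Theta V_j$. This is Lemma 3.7 with $i=j^+$.

**(B3)** Every $u\in(j,j^*)$ satisfies $a_u>r/\varepsilon\ge2$ and lies in this block or the next.

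**Lemma 3.8.** *There is $C_2=C_2(\varepsilon)$ with the following property. Let $(j,i]$ be a block of mass $b\ge1/\varepsilon$, and let $k\ge i$ be the right end of a block. Let $L$ be the largest width of a block in $(j,k]$, and let*
$$Z\ge3\varepsilon b+H(i,k)+C_2L^2.$$
*If $k<N$, then $V_k\ge(1-5\varepsilon)bV_j/Z$. If $k=N$, then $E\ge(bV_j)^2/(16Z)$.*

*Proof.* The first block has mass at most $1$, so $j\ge1$. By (B1), (2.5) and (2.6),
$$b(j,u)\ge(1-3\varepsilon)b,\qquad s(j,u)\le Z\qquad(i\le u\le k).\tag{3.4}$$
The case $k=N$ now follows from Lemma 3.4.

Let $k<N$. With $M,\mu$ from Lemma 3.6, put
$$n=\lceil\varepsilon^{-2}\rceil,\quad C_3=1+16\Theta,\quad C_4=C_3(1+1/\mu),\quad C_2=\Theta C_1n^3(2C_3C_4)^M.$$
For $i\le u\le k$, Lemma 3.5 applied to $(j,u,u)$ gives $V_u\ge bV_j/(\Theta s(j,u))$. For $j\le u<i$, Lemma 3.4 gives $V_u\ge V_j/2\ge bV_j/(\Theta Z)$. We may suppose that $V_k<bV_j/Z$. It follows that
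$$V_k<\Theta V_u\quad(j\le u\le k),\qquad s(j,k)>C_2L^2/\Theta.\tag{3.5}$$

By (B2) and (3.5), the last block of $(j,k]$ is light. By Lemma 3.7 and (3.5), each other block among the last $n$ has mass at most $C_1n^2L^2$. These blocks therefore have total mass at most $C_1n^3L^2$. The second inequality in (3.5) shows that $(j,k]$ contains more than $n$ blocks.

Let $(k_M,k]$ consist of the last $n$ blocks, and write $R(u)=H(u,k)$. Then
$$\Lambda(k_M,k)\le\varepsilon,\qquad R(k_M)\ge nr\ge1,\qquad R(j)>(2C_3C_4)^MR(k_M).\tag{3.6}$$
For $j\le u\le k_M$, Lemma 3.5 applied to $(u,k,k)$, together with (3.5), gives $b(u,k)\le16\Theta s(u,k)$. Thus $R(u)\le C_3s(u,k)$. For $u<k_M$, (2.5) then yields
$$R(u)\le C_3(1+R(u+1))\le2C_3R(u+1).$$

For $l=M,\dots,2$, let $k_{l-1}$ be the largest $u\ge j$ with $R(u)\ge C_4R(k_l)$. The last display gives $R(k_{l-1})\le2C_3C_4R(k_l)$. By (3.6), all these indices exist and $R(j)\ge C_4R(k_1)$. With $k_0=j$, (2.5) gives
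$$s(k_{l-1},k_l)\ge\frac{R(k_{l-1})}{C_3}-R(k_l)\ge\frac{R(k_l)}\mu\qquad(1\le l\le M).$$
So Lemma 3.6 applies. By (3.4) and (3.6), it gives $V_k\ge(1-\varepsilon)^2(1-3\varepsilon)bV_j/Z$. ∎

For the upper bound, let $r_k=1$. A *schedule* is a finite list of parameters $\gamma_k$ whose first and last entries are zero. It has *strength* $S$ if, for every differentiable convex $f$ on a Euclidean space and every starting point $v$, its final point $x$ satisfies
$$\|v-z\|^2\ge\|x-z\|^2+2S(f(x)-f(z))+S^2\|\nabla f(x)\|^2\quad\text{for all }z.\tag{3.7}$$
This is the proximal form of the invariant in [8, 18], where two schedules are joined by one long step. We replace that step by logarithmically many steps of bounded inertia, with no loss in strength.

**Lemma 3.9.** *The list of $n$ zeros has strength $n$. If a schedule has strength $S\ge3$, then two copies of it, separated by at most $\log_2S$ suitable entries in $[0,2)$, form a schedule of strength $(1+\sqrt2)S$.*

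*Proof.* Without inertia, $\|g_k\|$ is nonincreasing and $f(x_k)-f(x_n)\ge(n-k)\|g_n\|^2$. The first claim follows by summing
$$\|x_{k-1}-z\|^2\ge\|x_k-z\|^2+2(f(x_k)-f(z))+\|g_k\|^2.$$

For the second, put $b=(\sqrt2-1)S$ and $n=\lfloor\log_2(b+1)\rfloor$. Let $a_0=1$ and $a_i=2^{i-1}b/(2^n-1)$ for $1\le i\le n$. Then $1\le a_1<3$ and $\sum_{i=1}^na_i=b$. Insert the entries $(a_i-1)/a_{i-1}\in[0,2)$.

Let the first copy end at $x=y_0$, with gradient $g$, and let $y_1,\dots,y_n$ be the next iterates. Write $y_{i-1}-y_i=a_i\bar g_i$ and $\bar g_0=g$. Then
$$a_i\bar g_i=(a_i-1)\bar g_{i-1}+\nabla f(y_i).\tag{3.8}$$
Put $\nu_i=\|\bar g_i\|$ and $\omega_i=a_i(a_i-1)/2$. Convexity and (3.8) give
$$f(y_{i-1})-f(y_i)\ge a_i\nu_i^2+\omega_i(\nu_i^2-\nu_{i-1}^2),\qquad f(x)-f(y_k)\le\nu_0\sum_{i=1}^ka_i\nu_i.$$
Summation by parts yields
$$a_k\nu_k(\nu_k-\nu_0)+\omega_k(\nu_k^2-\nu_0^2)\le\sum_{i=1}^{k-1}(\nu_0-\nu_i)\big[a_i\nu_i-(\omega_{i+1}-\omega_i)(\nu_0+\nu_i)\big].$$
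Since $\omega_{i+1}-\omega_i\ge a_i$, induction gives $\nu_k\le\nu_0$. A second induction using (3.8) gives
$$\langle\bar g_k,y_k-z\rangle\ge f(x)-f(z)-\nu_0\sum_{i=1}^ka_i\nu_i.$$
With $A_k=\sum_{i=1}^ka_i$, and using $\nu_k^2-2\nu_0\nu_k\ge-\nu_0^2$, we obtain
$$\|y_{k-1}-z\|^2-\|y_k-z\|^2\ge2a_k(f(x)-f(z))-(A_k^2-A_{k-1}^2)\|g\|^2.$$

Let the second copy end at $x'$, with gradient $g'$. Sum the last inequality and use (3.7) for that copy:
$$\|x-z\|^2+b^2\|g\|^2\ge\|x'-z\|^2+2b(f(x)-f(z))+2S(f(x')-f(z))+S^2\|g'\|^2.\tag{3.9}$$
Adding the cases $z=x$ and $z=x'$ gives
$$(S-b)(f(x)-f(x'))\ge S^2\|g'\|^2-b^2\|g\|^2.\tag{3.10}$$
Now add (3.7) for the first copy, (3.9), and $2(1+\sqrt2)$ times (3.10). The terms in $f(x)$ and $\|g\|^2$ cancel. What remains is (3.7) for $x'$ with strength $(1+\sqrt2)S$. ∎

**Theorem 3.10.** *Consider Algorithm 3.2 under Assumption 3.1. Let $N\ge2$, $0\le B\le N$ and $m=1+B/\log N$.*

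*(i) For each $q>p$ there is $c>0$, depending only on $q$ and $\tau/\rho_1$, such that on every Hadamard manifold of dimension greater than $N$, all predetermined parameters satisfying (1.2) have*
$$\mathcal E_N\ge\frac c{Nm^{q-1}+B^2}.$$

*(ii) If $\mathbb P$ is flat and $\tau=0$, there are parameters $\theta_k=\beta_k\in[0,1)$ satisfying (1.2), depending only on $N$ and $B$, for which*
$$\mathcal E_N\le\frac C{Nm^{p-1}+B^2}$$
*with an absolute constant $C$.*

*Proof of (i).* We may assume $q<2$. Put $q'=(p+q)/2$, and take $\kappa,\eta$ from Lemma 2.3 for $q'$. Choose $\varepsilon$ as above, small enough that $3\varepsilon\le\eta$ and $\kappa(1-5\varepsilon)\ge1$. Constants $C$ depend only on $q$ and $r$.

*Step 1: choosing the instance.* Put $A=\max\{1/\varepsilon,\,N/(1+B)\}$. Call a block a *jump* if it contains an index with $a_k\ge A$. Let the jumps have masses $b_1,\dots,b_n$, in order. Their left ends divide $(0,N]$ into stretches numbered $0,\dots,n$. In stretch $i$, let $H_i$ be the mass outside the jump, and let $L_i$ be the largest width of any block. Define
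$$w_i=H_i+C_2L_i^2,\qquad W=\Big(\sum w_i^{1/q'}\Big)^{q'}.$$
Apply Lemma 2.3 with $w_n+W$ in place of $w_n$. It gives $S=\{i_1<\dots<i_u\}$ with $\mathcal C_\eta(S)\le16W$ and $y_u\ge W$.

If $S$ is empty, Lemma 3.4 gives $E\ge1/(64W)$. Otherwise, let $j_l$ be the left end of jump $i_l$, and put $Z_l=\eta b_{i_l}+y_l$. Lemmas 3.4 and 3.8 give
$$V_{j_1}\ge\frac1{2y_0},\qquad V_{j_{l+1}}\ge\frac{b_{i_l}}{\kappa Z_l}V_{j_l},\qquad E\ge\frac{Z_u}{16}\Big(\frac{b_{i_u}V_{j_u}}{Z_u}\Big)^2\ge\frac W{64\,\mathcal C_\eta(S)^2}.$$
In both cases, $E\ge2^{-14}/W$.

*Step 2: using the total inertia.* Let $(j,k]$ be a maximal interval on which $a_i\ge2$. Then $a_{j+1}\le1+2\gamma_{j+1}$, and $a_i\le a_{i-1}(1+2\gamma_i)/2$ at its later indices. Hence
$$2^{k-j}\le\prod_{j<i\le k}(1+2\gamma_i)\le\exp\Big(2\sum_{j<i\le k}(\theta_i+\beta_i)\Big).$$
So at most $3B$ indices have $a_i\ge2$. Together with (B3), this gives
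$$n\le3B,\qquad\sum H_i\le2N+3BA\le CN,\qquad\sum L_i\le n+1+6B.$$
Since $q'<2$, we have $\sum L_i^{2/q'}\le(\sum L_i)^{2/q'}$. Hölder's inequality for the $H_i$ now gives
$$W\le C\big(N(n+1)^{q'-1}+B^2\big).$$

It remains to show that $(n+1)^{q'-1}\le Cm^{q-1}$. If $B>N^{1/4}$, this follows from $n\le3B$ and $q'<q$. It is also clear for bounded $N$.

Let $B\le N^{1/4}$ and let $N$ be large. The block before a jump has length at most $1+3B$ by (B3), and satisfies $\sum1/a_k\ge\varepsilon$ by (B1). It therefore contains an index with
$$a_k\le(1+3B)/\varepsilon\le AN^{-1/3}.$$
But $\max\{a_k,1\}\le e^{\theta_k+\beta_k}\max\{a_{k-1},1\}$. Thus each jump and its preceding block together carry inertia at least $\frac13\log N$. Each block is counted at most twice, so $n\le6B/\log N$. Lemma 3.3 completes the proof. ∎

*Proof of (ii).* Any $\gamma_k\in[0,2)$ is realized by $\theta_k=\beta_k=\sqrt{1+\gamma_k}-1<1$, and then $\theta_k+\beta_k\le\gamma_k$.

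Let $i\ge0$ be the largest integer with $4(2^i-1)\log_2N\le B$, and put $n=\lfloor N/2^{i+1}\rfloor$. Then $2^i\ge m/12$. If $i\ge1$, then $N\ge16$ and $N/2^{i+1}\ge\log_2N$, so $n\ge4$.

Starting from $n$ zeros, apply Lemma 3.9 $i$ times. The resulting strength $S=n2^{ip}$ satisfies
$$\tfrac14N(m/12)^{p-1}\le S\le N^2.$$
There are at most $2(2^i-1)\log_2N\le B/2$ inserted entries. Hence (1.2) holds and the schedule has length at most $N$. Complete it with zeros, which cannot increase $f$. By (3.7), $\mathcal E_N\le1/(2S)$.

If $B\ge1$, we may instead use Lemma 2.1 for $\lfloor B\rfloor$ steps, followed by zeros. This gives $\mathcal E_N\le2/B^2$. The better of the two choices proves the claim. ∎

**Remark 3.11.** The theorem has the following consequences.

(i) Let $\mathbb P=\mathbb R^{N+1}$, $\tau=0$ and $B=N^\alpha$, with $\alpha\in[0,1]$ fixed. The optimal worst-case error is
$$N^{-\max\{1+(p-1)\alpha,\ 2\alpha\}+o(1)}.$$

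(ii) In the same setting, if $\alpha>1/(3-p)$, the optimal error is $\Theta(B^{-2})$. To see this, choose $q>p$ with $(3-q)\alpha\ge1$. No distribution of the inertia over all $N$ steps then gains more than a constant factor over the first $\lfloor B\rfloor$ accelerated steps.

(iii) The lower bound uses (1.2) only through $\sum\log(1+\gamma_k)\le B$. It therefore remains valid for any number of successive extrapolations away from $t_{k-1}$, provided their nonnegative parameters have total sum at most $B$.

## 4. NUMERICAL EXAMPLES

The figures below are evaluations of the proved bounds, not simulations. We take $\tau=0$ and $\mathbb P=\mathbb R^{N+1}$.

**Example 4.1.** For $B=N^\alpha$, Remark 3.11 gives these optimal exponents.

| $\alpha$ | $0$ | $1/4$ | $1/2$ | $1/(3-p)$ | $3/4$ | $1$ |
|---|---|---|---|---|---|---|
| exponent | $1$ | $1.068$ | $1.136$ | $1.157$ | $1.5$ | $2$ |

**Example 4.2.** The experiments in [1] use $\theta_k=(k+1)^{-1.1}$ and $\beta_k=(5k+2)^{-2}$. Here $\gamma_k<1/2$, so $a_k<2$. Lemmas 3.3 and 3.4 give $\mathcal E_N\ge1/(8N)$. Without any inertia, Lemma 3.9 already gives $\mathcal E_N\le1/(2N)$.

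**Example 4.3.** Apply Lemma 3.9 six times to $10^6$ zeros. The schedule has $N<6.41\cdot10^7$ steps, of which at most $1575$ use inertia. It satisfies $\mathcal E_N<2.6\cdot10^{-9}$. Without inertia, $\mathcal E_N\ge1/(4N)>3.9\cdot10^{-9}$.

## 5. CONCLUSIONS

We have bounded what the method of [1] can gain when its summability hypothesis is replaced by any total inertia $B\le N$. The lower bound holds for predetermined nonnegative parameters and the last iterate, on every Hadamard manifold of dimension greater than $N$. For convex minimization on flat manifolds with a constant step size, its exponent is sharp throughout the range.

Below the transition, the two bounds differ by an arbitrarily small power of $1+B/\log N$. We do not prove a matching upper bound on curved manifolds or for general bifunctions. Rules that choose the inertia from the iterates, such as that of [3], are not covered by the lower bound.
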